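# Upward unsplittable flow on trees with polynomially bounded input: no PTAS under ETH, and a nearly optimal QPTAS

Claude

*Autonomous unpublished manuscript*

**Abstract** An instance of the Unsplittable Flow problem (UFP) on a rooted tree is *upward* if every task runs from a vertex to one of its ancestors. Adamaszek, Chalermsook, Ene and Wiese gave a QPTAS for upward instances with quasi-polynomially bounded demands. On paths, the corresponding QPTAS has since been improved to a PTAS. We show that no such improvement is possible on trees unless the Exponential Time Hypothesis (ETH) fails. Under ETH, for some constant $\epsilon_0>0$, a $(1+\epsilon_0)$-approximation needs time $n^{\log n/(\log\log n)^{O(1)}}$. This holds even if all demands and capacities are at most $n$ and the tree is a path with extra leaves attached to one end. We also give a $(1+\epsilon)$-approximation for upward instances with running time $n^{O(\epsilon^{-1}\log(n\Delta)(\log\log n)^2)}$, where $\Delta$ is the ratio of the largest demand to the smallest. For polynomially bounded input and small constant $\epsilon$, the two results determine the best possible exponent up to a factor $(\log\log n)^{O(1)}$, assuming ETH.

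**Keywords** Unsplittable flow problem · Approximation schemes · Exponential Time Hypothesis

**Mathematics Subject Classification** 68W25 · 68Q17 · 90C27

## 1 Introduction

For packing and scheduling problems, a quasi-polynomial time approximation scheme (QPTAS) is commonly read as evidence that a polynomial time scheme (PTAS) exists. A QPTAS rules out APX-hardness unless NP has quasi-polynomial time algorithms, and the logarithms in its exponent often look like a by-product of guessing too much.

The Unsplittable Flow problem is a leading example. Its input is a graph with edge capacities and a set of tasks, each with two endpoints, a demand and a profit. One seeks a most profitable set of tasks that can be routed together. On paths, Bansal et al. [6] found a QPTAS for quasi-polynomially bounded input, and Batra et al. [8] removed the restriction on the input. Sixteen years after the first QPTAS, Grandoni, Mömke and Wiese [14] obtained a PTAS.

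On trees the problem is APX-hard already with unit demands [13]. Adamaszek, Chalermsook, Ene and Wiese [2] identified a class in between, the *upward* instances, in which each task joins a vertex of a rooted tree to an ancestor. They gave an approximation scheme with running time $n^{\mathrm{poly}(\log n)\log\Delta}$ for fixed $\epsilon$, where $\Delta=d_{\max}/d_{\min}$. They also proved that upward instances are APX-hard and that, under ETH, the factor $\log\Delta$ cannot be lowered to $\log^{1-\delta}\Delta$. Their reduction uses exponentially large demands. For polynomially bounded input, upward instances were thus left where paths had been after [6]. This raises the following question.

*When the numbers in the input are small, is quasi-polynomial time needed to approximate upward instances?*

**Our contributions.** We show that it is, assuming ETH. Throughout, $n$ is the number of vertices plus the number of tasks. A *broom* is a path, rooted at one end, with leaves attached to the other end.

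**Theorem 1** *There are constants $\epsilon_0>0$ and $C$ such that, unless ETH fails, no $(1+\epsilon_0)$-approximation algorithm for upward instances with demands and capacities at most $n$ runs in time $n^{\log n/(\log\log n)^C}$. This holds in each of the following special cases:*

- *(a) the tree is a broom, and the profits are integers bounded by an absolute constant;*
- *(b) all profits are 1, and the tree is a path with a tree of height two attached to its lower end.*

So the PTAS for paths does not survive the addition of leaves at a single vertex. With polynomially bounded input, upward UFP has a QPTAS but, under ETH, no PTAS. Our second result shows that the lower bound is nearly exact.

**Theorem 2** *For every $\epsilon\in(0,1]$ there is a deterministic $(1+\epsilon)$-approximation algorithm for upward instances that uses $n^{O(\epsilon^{-1}\log(n\Delta)(\log\log n)^2)}$ arithmetic operations.*

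Theorem 1 is the case $c=1$ of the following trade-off.

**Theorem 3** *There is a constant $\epsilon_0>0$ such that for every $c>1/2$ there is a constant $C$ with the following property. Unless ETH fails, no $(1+\epsilon_0)$-approximation algorithm for upward instances with demands and capacities at most $2^{(\log n)^c}$ runs in time*
$$2^{(\log n)^{c+\min\{c,1\}}/(\log\log n)^C}.$$
*This holds in both special cases of Theorem 1.*

For every $c\ge1$, this matches Theorem 2 up to a factor $(\log\log n)^{O(1)}$ in the exponent. For $1/2<c<1$ it excludes a PTAS even though all numbers are $n^{o(1)}$. We have no matching algorithm in that range, and we leave open whether a PTAS exists for $c\le1/2$.

The reduction of [2] spends a constant factor of the demand range on each Boolean variable, so a polynomial range holds only $O(\log n)$ bits. In our reduction, the same constant factor pays for a task that carries $\Theta(\log n)$ bits in the position of its endpoint. These positions must be compared exactly, and the comparisons must stay valid when a solution omits unrelated tasks that would pass by. We achieve this with two large tasks per variable, whose demand range is reused for all variables.

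For the algorithm, the difficulty is that rounding errors build up over the $\Theta(\log n)$ levels of a recursion. We schedule the roundings like the carries of a binary counter. The load that a task places on a given edge is then rounded only $O(\log\log n)$ times.

**Other related work.** For general tasks on trees, Chekuri, Ene and Korula [11] gave an $O(\log^2n)$-approximation, which [2] extended to submodular objectives. See Harb [17] for recent progress on unit demands. UFP on paths is W[1]-hard when parameterized by the solution size [22], and it becomes APX-hard when tasks have time windows [4].

Quasi-polynomial lower bounds for approximation are known in other areas, for instance for free games [1]. As in that work, we cut a formula into pieces of square-root size. However, we need a *sparse* constraint system. Lemma 1 provides one. It is a variant of results from parameterized complexity [5, 16, 20], and its idea of running many copies of a proximity test in parallel is due to Guruswami et al. [16]. We include a proof because we need it when the number of constraints is comparable to the logarithm of the alphabet size, or larger.

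Our algorithm builds on the approximate profiles of [2, 6], on the creation of slack by discarding tasks [8, 15], and on the logarithmic method of Bentley and Saxe [10].

## 2 Preliminaries

**Formal problem definitions.** An upward instance consists of a rooted tree $T=(V,E)$ with capacities $u_e\in\mathbb Z_{>0}$ and a set $\mathcal T$ of tasks. Task $i$ has a demand $d_i\in\mathbb Z_{>0}$, a profit $w_i\in\mathbb Z_{>0}$, and a path $p_i$ from a vertex to one of its ancestors. We call such paths *upward* and treat them as edge sets. For $F\subseteq E$, let $\mathbf 1_F$ be its indicator function on $E$. The *load* of $S\subseteq\mathcal T$ is $\sum_{i\in S}d_i\mathbf 1_{p_i}$, and $S$ is *feasible* if its load is at most $u$. We write OPT for the largest profit of a feasible set. Logarithms are to base 2.

**Constraint systems.** A *2-CSP* $\Gamma$ has variables over a finite alphabet and a list of constraints. Each constraint names two variables, possibly equal, and lists the allowed pairs of values. The *degree* of $\Gamma$ is the largest number of constraints containing one variable. We write $\mathrm{unsat}(\Gamma)$ for the smallest fraction of constraints violated by an assignment.

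By the sparsification lemma [18], ETH implies that 3SAT formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. Our lower bounds concern deterministic algorithms. They extend to randomized ones under the randomized form of ETH. We use three known results.

**Theorem 4** (Short PCPs [12, 21]) *There is a constant $\delta_1>0$ and a polynomial time algorithm that maps a 3SAT formula with $m$ clauses to a 3SAT formula $\phi$ with $M$ clauses, where $m\le M\le m(\log m)^{O(1)}$ and every variable occurs at most five times. If the given formula is satisfiable, so is $\phi$. Otherwise every assignment falsifies at least $\delta_1M$ clauses of $\phi$.*

**Theorem 5** (Short assignment testers [12], building on [9]) *For every $\delta>0$ there are $\delta'>0$, a finite alphabet $\Sigma_0\supseteq\{0,1\}$, and a polynomial time algorithm that maps a Boolean circuit of size $s$ to a 2-CSP over $\Sigma_0$ with $s(\log s)^{O(1)}$ constraints. Its variables are the input bits of the circuit and some auxiliary variables, and the following holds.*

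- *Every accepted input extends to a satisfying assignment.*
- *If an input differs from every accepted input in at least a $\delta$ fraction of the bits, then each of its extensions violates at least a $\delta'$ fraction of the constraints.*

**Theorem 6** (Degree reduction [21]; see the preprocessing lemma of [12]) *There are constants $b$ and $\rho>0$, independent of the alphabet, such that every 2-CSP $\Gamma$ with $p$ constraints can be turned in polynomial time into a 2-CSP $\Gamma'$ over the same alphabet with $O(p)$ constraints and degree at most $b$. If $\Gamma$ is satisfiable then so is $\Gamma'$, and $\mathrm{unsat}(\Gamma')\ge\rho\cdot\mathrm{unsat}(\Gamma)$.*

**Top trees.** A *boundary vertex* of $Q\subseteq E$ is a vertex incident both to an edge in $Q$ and to an edge outside $Q$. For every tree, one can compute in polynomial time a *top tree* of height $O(\log n)$ [3]. This is a rooted binary tree whose nodes, called *clusters*, are connected edge sets with at most two boundary vertices. Its root is $E$, its leaves are the single edges, and every cluster that is not a leaf is the disjoint union of its two children.

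The intersection of an upward path with a cluster is again an upward path. An upward path can leave a cluster only through the highest vertex of the cluster.

## 3 Hardness

We first compress a formula into few constraints over a large alphabet. We then encode these constraints as an upward instance.

**Lemma 1** *There is a constant $\delta>0$ with the following property. Given a formula $\phi$ produced by Theorem 4 and an integer $2\le k\le M$, one can construct in time $2^{O(M/k)}M^{O(1)}$ a 2-CSP $\Gamma$ of degree at most $b$, with $O(k(\log k)^{O(1)})$ constraints and alphabet size $2^{O(M/k)}$. If $\phi$ is satisfiable then so is $\Gamma$, and otherwise $\mathrm{unsat}(\Gamma)\ge\delta$.*

**Theorem 7** *For all constants $b$ and $\delta>0$ there is an $\eta>0$ with the following property. Given a 2-CSP $\Gamma$ of degree at most $b$, with $p$ constraints and alphabet size $\sigma$, one can construct in polynomial time a number $W>0$ and an upward instance, of either type (a) or type (b) in Theorem 1, such that:*

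- *the instance has $O(p\sigma^2)$ vertices and tasks;*
- *all demands and capacities are at most $2^{O(p)}\sigma^4$;*
- *(Completeness) if $\Gamma$ is satisfiable, then $\mathrm{OPT}\ge W$;*
- *(Soundness) if $\mathrm{unsat}(\Gamma)\ge\delta$, then $\mathrm{OPT}\le(1-\eta)W$.*

The important feature is that the numbers have $O(p+\log\sigma)$ bits, whereas an assignment to $\Gamma$ has $\Theta(p\log\sigma)$ bits. Both statements are proved in the following subsections. We first derive the lower bounds from them.

*Proof of Theorems 1 and 3* Let $\theta=\min\{c,1\}$, so that $c+\theta>1$. Given a formula with $m$ clauses, apply Theorem 4, then Lemma 1 with $k=\lceil M^{c/(c+\theta)}\rceil$, and then Theorem 7.

We have $\log\sigma=O(M^{\theta/(c+\theta)})$. Since $\theta\le1$, the instance has size $2^{O(M^{1/(c+\theta)})}$. Since $\theta\le c$, its numbers have $M^{c/(c+\theta)}(\log M)^{O(1)}$ bits. Extend the path above the root by unused edges of capacity 1 until
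$$\log n=\big\lceil M^{1/(c+\theta)}(\log M)^a\big\rceil .$$
For a large enough constant $a=a(c)$ and large $M$, all numbers are now at most $2^{(\log n)^c}$. As $c+\theta>1$, the construction takes time $n^{O(1)}=2^{o(m)}$.

Let $\epsilon_0=\eta$, which does not depend on $c$. A $(1+\epsilon_0)$-approximation decides the formula, because $W/(1+\eta)>(1-\eta)W$. Finally, $(\log n)^{c+\theta}\le m(\log m)^{O(1)}$ and $\log\log n=\Theta(\log m)$. For large $C$ the running time in Theorem 3 is therefore $2^{o(m)}$, contradicting ETH. □

### 3.1 Proof of Lemma 1

**Groups and colors.** Let $K_0=\lceil M/k\rceil$ and $K=15K_0\le30M/k$. Split the clauses of $\phi$ into $k$ groups of size at most $K_0$, and the variables into $k$ groups of size at most $3K_0$. Groups may be empty.

Form a bipartite multigraph with one edge for each occurrence of a variable in a clause, joining the group of the clause to the group of the variable. Its maximum degree is at most $K$. By König's theorem, we can color the occurrences with $K$ colors so that each color is a matching. Extend the matching of color $\kappa$ to a permutation $\pi_\kappa$ of $[k]$, which maps clause groups to variable groups.

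For each $r\in[k]$ we introduce a variable $X_r$. A value of $X_r$ has two parts. The first is an assignment to variable group $r$. The second gives a truth value to every occurrence in clause group $r$, in such a way that all clauses of the group are satisfied. Different occurrences of one variable may get different values in the second part.

For each color $\kappa$, a value of $X_r$ determines two bits:

- $x_{r,\kappa}$ is the value of the variable in variable group $r$ that has an occurrence of color $\kappa$;
- $y_{r,\kappa}$ is the value given to the occurrence of color $\kappa$ in clause group $r$.

Either bit is 0 if there is no such occurrence. Call $r$ a *mismatch* for $\kappa$ if $y_{r,\kappa}\ne x_{\pi_\kappa(r),\kappa}$.

If $\phi$ is satisfiable, there are values without any mismatch. Otherwise, for any values, the first parts falsify at least $\delta_1M$ clauses, and each such clause contains an occurrence that causes a mismatch. Some color then has at least $\delta_1M/K\ge\delta_1k/30$ mismatches.

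**One test for all colors.** Encode triples in $[k]\times\{0,1\}^2$ by a binary linear code of length $O(\log k)$ and constant relative distance $\delta_2>0$, such as a Justesen code [19]. Let $\Phi$ be a circuit whose input consists of $k$ blocks. It accepts if and only if each block $r$ encodes a triple $(\pi(r),x_r,y_r)$, the map $\pi$ is a permutation, and $y_r=x_{\pi(r)}$ for all $r$.

Size $O(k(\log k)^{O(1)})$ suffices for $\Phi$. Each block is checked and decoded by linear algebra. The pairs $(\pi(r),y_r)$ are then sorted by a sorting network [7] and compared with $(1,x_1),\dots,(k,x_k)$. Apply Theorem 5 to $\Phi$ with distance $\delta_1\delta_2/60$. This gives a 2-CSP $\Gamma_0$ and a constant $\delta'$.

We define a 2-CSP $\Gamma_1$. Its variables are $X_1,\dots,X_k$ and, for each auxiliary variable of $\Gamma_0$, one variable with values in $\Sigma_0^K$. An assignment to $\Gamma_1$ induces one assignment to $\Gamma_0$ for each color $\kappa$: block $r$ is the encoding of $(\pi_\kappa(r),x_{r,\kappa},y_{r,\kappa})$, and each auxiliary variable receives the $\kappa$-th coordinate of its counterpart.

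For every constraint of $\Gamma_0$, the system $\Gamma_1$ has one constraint, which demands that it hold in all $K$ induced assignments. This condition depends on at most two variables of $\Gamma_1$.

**Correctness.** If $\phi$ is satisfiable, choose values without mismatches. All $K$ inputs are accepted by $\Phi$, and we extend them separately to satisfy $\Gamma_1$.

Otherwise, fix any assignment to $\Gamma_1$ and a color $\kappa$ with at least $\delta_1k/30$ mismatches. For each mismatch $r$, every accepted input differs from the induced input in block $r$ or in block $\pi_\kappa(r)$. It therefore differs in at least $\delta_1k/60$ blocks, and hence in at least a $\delta_1\delta_2/60$ fraction of the bits. Thus $\mathrm{unsat}(\Gamma_1)\ge\delta'$.

Each domain is nonempty and has size $2^{O(K)}$. We map one common alphabet of size $2^{O(K)}$ onto each domain, and apply Theorem 6. □

### 3.2 Proof of Theorem 7

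We may assume that every variable of $\Gamma$ occurs in a constraint. We may also assume that every constraint allows some pair, since otherwise $\Gamma$ is unsatisfiable and we can output $W=1$ and an instance without tasks.

#### 3.2.1 Monotone inequalities

Let the alphabet be $\{0,\dots,\sigma-1\}$, and let $N=\sigma^2$. From now on every variable ranges over $[N]=\{1,\dots,N\}$. For a variable of $\Gamma$, the value $v$ stands for the symbol $a(v)=\lceil v/\sigma\rceil-1$.

For each constraint $C$, on variables $x$ and $x'$, we add a variable $z_C$. We fix a non-decreasing map $t_C$ from $[N]$ onto $\{\sigma a+a':(a,a')\text{ is allowed by }C\}$, and we write
$$\sigma a(x)+a(x')+\big(N-t_C(z_C)\big)\le N,\tag{1}$$
$$\big(N-\sigma a(x)\big)+\big(N-a(x')\big)+t_C(z_C)\le2N.\tag{2}$$
Together these say that $\sigma a(x)+a(x')=t_C(z_C)$. They hold for some value of $z_C$ if and only if $(a(x),a(x'))$ is allowed by $C$.

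Each left-hand side has three *terms*. A term is a function from $[N]$ to $\{0,\dots,N\}$ of a single variable. The three terms of the form $N-(\cdot)$ are non-increasing, and we call them *falling*. The other three are non-decreasing, and we call them *rising*. There are at most $3p$ variables, and each has at most $\beta=4b$ terms.

Order the variables arbitrarily. Number the terms $g_1,\dots,g_{6p}$ variable by variable, listing the falling terms of a variable before its rising terms. For $0\le j\le6p$ define
$$D_j=4\beta N\cdot4^{6p-j},\qquad B_j=\sum_{j<j'\le 6p}(D_{j'}+N).$$
Since $N\le D_{j'}/4$, summing the geometric series gives
$$B_j\le D_j/2.\tag{3}$$
Finally, let
$$U=D_0,\qquad R=NU,\qquad G_v=2R+(N-v)U\quad(v\in[N]).$$
Note that $B_j<U$ for all $j$, and $2R\le G_v\le3R$ for all $v$.

#### 3.2.2 The instance

The tree is a path, the *handle*, with one leaf for each inequality attached to its lower end. If an inequality has terms $g_j,g_{j'},g_{j''}$ and right-hand side $r$, its leaf edge has capacity $D_j+D_{j'}+D_{j''}+r$.

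From the bottom up, the handle has one block for each variable, in the chosen order. Consider a variable whose falling terms have indices in $(\alpha,\alpha']$ and whose rising terms have indices in $(\alpha',\alpha'']$. From the bottom up, its block consists of the edges
$$e_0,\quad e_1,\dots,e_N,\quad f_N,\dots,f_1,\quad h_1,\dots,h_N.$$
The edges $f_v$ appear in decreasing order of $v$. For $v\in[N]$ the capacities are
$$u(e_0)=B_\alpha,\qquad u(e_v)=R+B_{\alpha'},\qquad u(f_v)=u(h_v)=R+G_v+B_{\alpha''}.$$

For each $v\in[N]$, the variable owns the following tasks.

| Task | Starts at | Ends at | Demand |
|---|---|---|---|
| signal $(j,v)$, for $j\in(\alpha,\alpha']$ | leaf of the inequality of $g_j$ | lower end of $e_v$ | $D_j+g_j(v)$ |
| signal $(j,v)$, for $j\in(\alpha',\alpha'']$ | leaf of the inequality of $g_j$ | lower end of $f_v$ | $D_j+g_j(v)$ |
| relay $v$ | lower end of $e_v$ | upper end of $h_v$ | $R$ |
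| gauge $v$ | lower end of $f_v$ | upper end of $h_N$ | $G_v$ |

Relays and gauges have profit 1. The two types of instance differ only in how they discourage taking several signals of one term.

- In type (a), signal $(j,v)$ has profit $16^{\alpha''-j}$.
- In type (b), signals have profit 1. For each term $g_j$, we attach a new leaf below the leaf of its inequality, by an edge of capacity $D_j+N$. The signals $(j,v)$ start at this new leaf instead.

For a variable $x$, let $W_x$ be the total profit of one relay, one gauge, and one signal for each term of $x$. Let $W=\sum_xW_x$. Then $W\le3p(2+16^\beta)$. The instance has $O(pN)$ vertices and tasks, and all demands and capacities are at most $5R=2^{O(p)}\sigma^4$.

#### 3.2.3 Completeness and soundness

**Lemma 2** *If $\Gamma$ is satisfiable, then $\mathrm{OPT}\ge W$.*

*Proof* Take values that satisfy all inequalities (1) and (2). For a variable with value $v$, select relay $v$, gauge $v$, and signal $(j,v)$ for each of its terms. The profit is $W$. The edges below the handle are not overloaded, because the inequalities hold and $g_j\le N$.

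Consider the block of this variable. For every $j$, the selected signals with index above $j$ have total demand at most $B_j<U$. Only signals with index above $\alpha$ enter the block, so $e_0$ is not overloaded. For the remaining edges, let $r\in[N]$.

- If $r<v$, the edge $e_r$ carries only signals, so its load is below $U\le R$. If $r\ge v$, it carries the relay and signals with index above $\alpha'$, so its load is at most $R+B_{\alpha'}$.
- If $r>v$, the edge $f_r$ carries only the relay and signals, so its load is below $R+U\le R+G_r$.
- If $r\le v$, the edges $f_r$ and $h_r$ have load at most $R+G_v+B_{\alpha''}$, and $G_v\le G_r$.
- If $r>v$, the edge $h_r$ has load at most $G_v+B_{\alpha''}$, and $G_v\le3R\le R+G_r$. □

Now fix any feasible solution $S$. Call a variable *complete* if $S$ contains exactly one of its relays, exactly one of its gauges, and exactly one signal for each of its terms.

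**Lemma 3** *The tasks in $S$ owned by a variable $x$ have profit at most $W_x$. If $x$ is not complete, they have profit at most $W_x-1$.*

*Proof* All relays of $x$ use $e_N$, whose capacity is below $2R$. All its gauges use $h_N$, whose capacity is below $4R$. So $S$ contains at most one relay and at most one gauge of $x$. In type (b), it also contains at most one signal per term, since $D_j+N<2D_j$. This proves the lemma for type (b).

In type (a), suppose that some term of $x$ does not have exactly one signal in $S$, and let $g_j$ be the first such term. The earlier terms of $x$ use at least $\sum_{\alpha<j'<j}D_{j'}$ of the capacity of $e_0$. By (3), what remains is at most
$$D_j+(j-\alpha)N+B_j\le D_j+D_j/4+D_j/2<2D_j.$$
Hence $g_j$ cannot have two signals, and so it has none.

If $j<\alpha''$, the signals of the later terms of $x$ have total demand below $2D_j=8D_{j+1}$. Each has profit per unit of demand at most $16^{\alpha''-j-1}/D_{j+1}$. Together they earn at most half the profit of a signal of $g_j$. Whether or not $j<\alpha''$, the signals of $x$ thus earn strictly less than one signal per term would. The lemma follows because profits are integers. □

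The next lemma assumes nothing about the tasks of other variables. This is what preserves the gap.

**Lemma 4** *Suppose that a variable is complete and that $S$ contains its gauge $v$. Then its signal in $S$ for the term $g_j$ has demand at least $D_j+g_j(v)$.*

*Proof* Let $r$ be the index of its relay in $S$. The relay and the gauge both use $h_r$, so $G_v\le G_r+B_{\alpha''}$. This means $(r-v)U\le B_{\alpha''}<U$, and hence $r\le v$. Let $(j,v')$ be the signal.

Suppose that $g_j$ is falling. On $e_r$, the relay leaves capacity $B_{\alpha'}\le B_j<D_j$. So the signal does not use $e_r$, which gives $v'\le r\le v$.

Suppose that $g_j$ is rising. On $f_v$, the relay and the gauge leave capacity $B_{\alpha''}\le B_j<D_j$. So the signal does not use $f_v$, which gives $v'\ge v$.

In both cases $g_j(v')\ge g_j(v)$. □

Give each complete variable the index of its gauge as its value, and give the other variables arbitrary values. Suppose that $x$, $x'$ and $z_C$ are all complete for a constraint $C$. By Lemma 4 and the capacities of the two corresponding edges below the handle, (1) and (2) hold. So $C$ is satisfied.

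If $\mathrm{unsat}(\Gamma)\ge\delta$, at least $\delta p/b$ variables are therefore not complete. By Lemma 3, the profit of $S$ is at most $W-\delta p/b$. This proves Theorem 7 with $\eta=\delta/(3b(2+16^\beta))$. □

## 4 An algorithm

In this section we prove Theorem 2. Let $q=\lceil1/\epsilon\rceil+1$. If $q>n$, exhaustive search is fast enough, so assume $q\le n$.

Tasks with an empty path are selected at once and removed. For each remaining task $i$, we attach a new leaf to the lower end of $p_i$ by an edge of capacity $d_i$, and we add this *private edge* to $p_i$. This at most doubles $n$. We scale demands and capacities so that $d_{\min}=1$.

Fix a top tree of height $D=O(\log n)$, whose root has depth 0. A task *belongs* to a cluster if the cluster contains its private edge. For $S\subseteq\mathcal T$, let $S(Q)$ be the set of tasks in $S$ that belong to $Q$. Set
$$H=\lfloor\log D\rfloor+1,\qquad\gamma=\frac1{16qH},\qquad\lambda=\lceil\log n\rceil,\qquad L=\lfloor\log\Delta\rfloor+1.$$

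### 4.1 The dynamic program

**Task classification.** Task $i$ is in *class* $j$ if $2^j\le d_i<2^{j+1}$. There are at most $L$ classes. *Band* $r$ consists of the classes $j$ with $r\lambda\le j<(r+1)\lambda$, and its *unit* is $\mu_r=2^{r\lambda}/(2q)$. Let $\bar d_i$ be $d_i$ rounded up to a multiple of the unit of its band. For a task in class $j$ we have
$$\bar d_i\le2^{j+1},\qquad \bar d_i-d_i\le2^j/(2q).\tag{4}$$
For a set $X$ of tasks, we write $d(X)$ and $\bar d(X)$ for the corresponding sums.

**Ledgers.** An *atom* is a function $a\mathbf 1_P$, where $P$ is an upward path and $a$ is one of the following numbers:

- $\bar d_i-d_i$, for some task $i$;
- $m\mu_r$, for a nonempty band $r$ and an integer $0\le m\le2qn2^\lambda$.

There are $n^{O(1)}$ atoms. If all tasks of $X$ lie in one band, then $\bar d(X)\mathbf 1_P$ is an atom.

A *ledger* is a signed sum of at most $s$ atoms, where $s=O(qH^2(L+\lambda))$ is fixed in Sect. 4.4. There are $n^{O(s)}$ ledgers. A ledger records the capacity that a cluster borrows from the rest of the tree, minus the capacity that it lends.

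**Recursion.** For each cluster $Q$ and each ledger $\varphi$, we either store a subset of $\mathcal T(Q)$ whose load is at most $u\mathbf 1_Q+\varphi$ on every edge of $T$, or we report failure.

If $Q$ is a leaf, then $|\mathcal T(Q)|\le1$, and we store the best such subset if there is one. If $Q$ has children $Q_1$ and $Q_2$, we try all pairs of ledgers with $\varphi_1+\varphi_2\le\varphi$. We store the most profitable union of sets stored for $(Q_1,\varphi_1)$ and $(Q_2,\varphi_2)$. The load bound holds by induction.

We output the set stored for $(E,0)$, which is feasible. The number of operations is $n^{O(s)}$, as claimed in Theorem 2. Since $1-1/q\ge1/(1+\epsilon)$, the theorem follows from the next lemma.

**Lemma 5** *There are a set $S$ of profit at least $(1-1/q)\,\mathrm{OPT}$ and a ledger $\varphi_Q$ for each cluster $Q$ such that:*

1. *$\varphi_E=0$;*
2. *$\varphi_{Q_1}+\varphi_{Q_2}\le\varphi_Q$ whenever $Q$ has children $Q_1$ and $Q_2$;*
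3. *for each leaf $Q$, the load of $S(Q)$ is at most $u\mathbf 1_Q+\varphi_Q$.*

The remaining subsections prove this lemma. Their constructions belong to the analysis only.

### 4.2 Creating slack

For a set $X$ that contains $n_j$ tasks of class $j$, define
$$\Psi(X)=\sum_j2^j\max\{n_j-q,0\}.$$
The function $\Psi$ is monotone, and it is superadditive on disjoint sets. Adding a task $i$ increases it by at most $\bar d_i$. We write $S_e$ for the set of tasks $i\in S$ with $e\in p_i$.

**Lemma 6** *There is a set $S$ of profit at least $(1-1/q)\,\mathrm{OPT}$ with $d(S_e)+\Psi(S_e)/q\le u_e$ for every edge $e$.*

*Proof* Take an optimal solution, and let $n_{j,e}$ be the number of its tasks of class $j$ that use $e$. For each $j$, we want to remove tasks of class $j$ so that each edge $e$ loses at least $\lfloor n_{j,e}/q\rfloor$ of them.

Removing a $1/q$ fraction of every task is a fractional solution to this covering problem. The incidence matrix of edges and upward paths is a network matrix, so it is totally unimodular. Hence there is an integral solution that removes at most a $1/q$ fraction of the profit. On edge $e$ it frees at least $\sum_j2^j\lfloor n_{j,e}/q\rfloor\ge\Psi(S_e)/q$, where $S$ is the set of remaining tasks. □

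Fix this set $S$. Half of its slack pays for rounding the demands. Where there is too little slack, we undo the rounding explicitly.

Order $S$ by the depth of the upper endpoints, closest to the root first, breaking ties arbitrarily. The *head* of task $i$ is the set of edges of $p_i$ that are used by fewer than $q$ earlier tasks of its class. An earlier task that uses an edge of $p_i$ also uses all higher edges of $p_i$. So the head is an upward path that starts with the private edge of $i$. Each edge lies in at most $qL$ heads.

Let $c_i$ be the atom that equals $\bar d_i-d_i$ on the head of $i$, and let $c=\sum_{i\in S}c_i$. If $S_e$ contains $n_j$ tasks of class $j$, then $e$ lies outside the heads of exactly $\max\{n_j-q,0\}$ of them. By (4),
$$\bar d(S_e)-c(e)\le d(S_e)+\Psi(S_e)/(2q).\tag{5}$$

### 4.3 Bundling

The other half of the slack pays for lengthening paths so that many of them end at the same vertex.

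**Lemma 7** *Let $X$ be a set of tasks, each equipped with an upward path that contains a common vertex $v$. These paths can be extended upward so that the following holds.*

1. *At most $B=O(qH(L+\lambda))$ different pairs (band, upper endpoint) occur in $X$.*
2. *For each edge $e$, let $X_e$ be the set of tasks whose paths contain $e$ before the extension. The tasks whose paths gain $e$ have total rounded demand at most $2\gamma\Psi(X_e)$.*

We call this operation *bundling* $X$.

*Proof* Sort $X$ by upper endpoints, highest first. Call a task *ordinary* if at least $q$ tasks of its class precede it. The other tasks are not changed.

Consider one band. For an ordinary task $i$ in it, let $m_i$ be the total rounded demand of the ordinary tasks of the band up to and including $i$. Ordinary tasks with the same value of $\lfloor\log_{1+\gamma}m_i\rfloor$ form a *chunk*. Extend each path in a chunk to the upper endpoint of the first task of the chunk.

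Within a band, the values $m_i$ differ by a factor of at most $n2^\lambda$. So a band has $O(\lambda/\gamma)$ chunks, and at most $q\lambda$ tasks that are not ordinary. There are at most $L/\lambda+1$ bands, which proves the first claim.

Only an edge $e$ between $v$ and the root can be gained, and for such an edge $X_e$ is a prefix of the order. In each band, at most one chunk has tasks both inside and outside this prefix. Let $i$ be the first task of that chunk. The other tasks of the chunk have total rounded demand at most $\gamma m_i$, and $m_i$ counts only ordinary tasks of this band in $X_e$. By (4), the ordinary tasks in $X_e$ have total rounded demand at most $2\Psi(X_e)$. Summing over the bands proves the second claim. □

We schedule the bundlings as follows. For $1\le t\le D$, let $\nu(t)$ be the largest power of two dividing $t$, and let
$$I_t=\{t-\nu(t),\dots,t-1\}.$$
The *rank* of $t$ is $\log\nu(t)\in\{0,\dots,H-1\}$.

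**Observation 1**

1. *If $t'<t$ and $I_{t'}\cap I_t\ne\emptyset$, then $t'$ has smaller rank than $t$.*
2. *Let $t_0=t$ and $t_{a+1}=t_a-\nu(t_a)$, until $0$ is reached. The resulting sets $I_{t_a}$, at most $H$ in number, partition $\{0,\dots,t-1\}$. If $t_a<t'\le t$, then $I_{t'}\cap I_{t_a}=\emptyset$.*

*Proof* In the first case, $t'$ lies strictly between two consecutive multiples of $\nu(t)$. In the second, each step clears the lowest nonzero bit of $t_a$, and $t-t_a<\nu(t_a)$. Hence $\nu(t')=\nu(t'-t_a)\le t'-t_a$, so every element of $I_{t'}$ is at least $t_a$. □

### 4.4 Proof of Lemma 5

For each cluster $Q$ we construct a function $\mathrm{out}_Q$, supported outside $Q$, and a function $\mathrm{in}_Q$, supported on $Q$.

**Outgoing phase.** Each task $i\in S$ has a current path, initially $p_i$. Its *level* is the depth of the smallest cluster containing its current path. We perform rounds $t=D,D-1,\dots,1$. In round $t$, for each cluster $Q$ of depth $t$, we bundle the tasks of $S(Q)$ whose level lies in $I_t$. Their levels are below $t$, so they all leave $Q$ through its highest vertex, and Lemma 7 applies.

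All these paths lie in the ancestor of $Q$ at depth $t-\nu(t)$, and the extended paths do too. So their levels remain in $I_t$. By Observation 1, the rounds in which a given task is bundled have strictly decreasing ranks.

Let $p_i^t$ be the path of $i$ just after the first of the rounds $t,t-1,\dots,1$ in which $i$ is bundled. If there is no such round, let $p_i^t$ be its final path. Then $p_i\subseteq p_i^t\subseteq p_i^{t-1}$, and $p_i^0$ is the final path. For a cluster $Q$ of depth $t$ define
$$\mathrm{out}_Q=\sum_{i\in S(Q)}\bar d_i\,\mathbf 1_{p_i^t\setminus Q}.$$
If $Q$ has children $Q_1$ and $Q_2$, then
$$\mathrm{out}_{Q_1}+\mathrm{out}_{Q_2}\le\mathrm{out}_Q\quad\text{outside }Q.\tag{6}$$

**Claim 1** *The function $\mathrm{out}_Q$ is a sum of at most $HB$ atoms.*

*Proof* We have $\mathrm{out}_E=0$, so let $t\ge1$. Consider the level of a task $i\in S(Q)$ at the start of round $t$. If it is at least $t$, the path lies in $Q$ and never changes again, so $i$ contributes nothing.

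Otherwise the level lies in one of the sets $I_{t_a}$ of Observation 1. The task is then next bundled in round $t_a$, at the ancestor of $Q$ of depth $t_a$ (which may be $Q$ itself). So the contributing paths $p_i^t$ come from at most $H$ bundlings. They give at most $HB$ pairs (band, upper endpoint), and each $p_i^t\setminus Q$ starts at the highest vertex of $Q$. □

**Incoming phase.** Working from the root of the top tree down, we give each cluster $Q$ a collection of *pieces*. A piece is a nonempty upward path in $Q$ that starts at a boundary vertex of $Q$. It is associated with a task of $S\setminus S(Q)$ and carries an integer *stamp*. Each task has at most one piece in $Q$. The root has no pieces.

Let $Q_1$ have depth $t$, parent $Q$ and sibling $Q_2$. We obtain its pieces in three steps, discarding empty paths.

1. Intersect each piece of $Q$ with $Q_1$, keeping its stamp.
2. For each $i\in S(Q_2)$, add the piece $p_i^0\cap Q_1$ with stamp $t-1$.
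3. For each boundary vertex of $Q_1$, bundle the pieces that start there and have a stamp in $I_t$.

The paths from steps 1 and 2 start at boundary vertices of $Q_1$, and step 3 keeps them inside $Q_1$. Let $\mathrm{in}_{Q_1}$ be the sum of $\bar d_i\mathbf 1_P$ over the pieces $P$ of $Q_1$, where $i$ is the task of $P$. By construction,
$$\mathrm{in}_{Q_1}\ge\mathrm{in}_Q+\mathrm{out}_{Q_2}\quad\text{on }Q_1.\tag{7}$$

**Claim 2** *The function $\mathrm{in}_Q$ is a sum of at most $2HB$ atoms.*

*Proof* Let $Q$ have depth $t\ge1$. Its pieces have stamps below $t$. Those with a stamp in $I_{t_a}$ come from at most two bundlings at the ancestor of depth $t_a$. By Observation 1, they have since only been intersected with smaller clusters. Pieces of one bundling that have the same upper endpoint coincide, and they continue to do so. Hence each of the at most $H$ sets $I_{t_a}$ contributes at most $2B$ atoms. □

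**Claim 3** *For every edge $e$ that is not private, $\mathrm{in}_{\{e\}}(e)\le\bar d(S_e)+\Psi(S_e)/(2q)$.*

*Proof* Consider all bundlings of the outgoing phase, and those bundlings of the incoming phase that happen in clusters containing $e$. Give each the rank of the depth of its cluster. A task *covers* $e$ at a given moment if its current path, or in the incoming phase its current piece, contains $e$. A task that covers $e$ keeps doing so, and a task can start to cover $e$ only in one of these bundlings.

The bundlings of a fixed task have strictly decreasing ranks in the outgoing phase. In the incoming phase its stamp is fixed and the depth grows, so by Observation 1 they have strictly increasing ranks. Arrange all the bundlings in $2H$ *stages*: first the outgoing ones of ranks $H-1,\dots,0$, then the incoming ones of ranks $0,\dots,H-1$. Each task takes part in at most one bundling per stage, and it meets its bundlings in the order of the stages.

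Let $C_h$ be the set of tasks that cover $e$ after their bundlings from the first $h$ stages. Then $C_0=S_e$ and $\mathrm{in}_{\{e\}}(e)=\bar d(C_{2H})$. If a set $X$ is bundled in stage $h+1$, its tasks that already cover $e$ are exactly those of $X\cap C_h$. The sets bundled in one stage are disjoint. Lemma 7 and the properties of $\Psi$ therefore give
$$\bar d(C_{h+1}\setminus C_h)\le2\gamma\Psi(C_h)\le2\gamma\big(\Psi(S_e)+\bar d(C_h\setminus S_e)\big).$$
So the quantity $\Psi(S_e)+\bar d(C_h\setminus S_e)$ grows by a factor of at most $1+2\gamma$ per stage. It follows that
$$\bar d(C_{2H}\setminus S_e)\le\big((1+2\gamma)^{2H}-1\big)\Psi(S_e)\le8\gamma H\,\Psi(S_e)=\Psi(S_e)/(2q).\qquad\square$$

**The ledgers.** Define
$$\kappa_Q=c\,\mathbf 1_Q-\sum_{i\in S(Q)}c_i,\qquad\varphi_Q=\mathrm{out}_Q-\mathrm{in}_Q+\kappa_Q.$$
A task $i\notin S(Q)$ contributes $c_i\mathbf 1_Q$ to $\kappa_Q$, and a task $i\in S(Q)$ contributes $-c_i\mathbf 1_{E\setminus Q}$. Each contribution is a signed atom. It is nonzero only if the head of $i$ has edges both inside and outside $Q$. Such a head contains the edge from a boundary vertex of $Q$ to its parent, so there are at most $2qL$ of them. By Claims 1 and 2, $\varphi_Q$ is a ledger for
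$$s=3HB+2qL=O\big(qH^2(L+\lambda)\big)=O\big(\epsilon^{-1}\log(n\Delta)(\log\log n)^2\big).$$

It remains to check the three properties of Lemma 5. The first holds because $\mathrm{out}_E=\mathrm{in}_E=\kappa_E=0$.

For the second, note that $\kappa_{Q_1}+\kappa_{Q_2}=\kappa_Q$. The required inequality is then (6) outside $Q$, and (7) on each of $Q_1$ and $Q_2$.

For the third, let $Q=\{e\}$. If $e$ is not private, then $S(Q)=\emptyset$ and $\varphi_Q$ vanishes outside $e$. By Claim 3, inequality (5) and Lemma 6,
$$u_e+\varphi_Q(e)=u_e-\mathrm{in}_Q(e)+c(e)\ge u_e-d(S_e)-\Psi(S_e)/q\ge0.$$

If $e$ is the private edge of a task $i$, then no other path or piece contains $e$. If $i\notin S$, we have $\varphi_Q=0$. If $i\in S$, then $u_e+\varphi_Q(e)=d_i$, and outside $e$ we have $\varphi_Q\ge\bar d_i\mathbf 1_{p_i}-c_i\ge d_i\mathbf 1_{p_i}$. This proves Lemma 5, and with it Theorem 2. □
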